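# Short proofs of sufficient optimality conditions for shape functionals on starshaped plane domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider domain and boundary integrals over starshaped plane domains, with finitely many equality constraints of the same type. Eppler showed that a stationary domain with coercive second derivative is a local minimum. We derive this from one pointwise Taylor estimate, which is classical, and one inequality for quadratic forms. Domain densities of class $C^1$, boundary densities of class $C^2$ and $C^1$-neighbourhoods suffice, and the constraint gradients may be dependent. For a $C^2$ reference domain and coercivity in $H^1$, an averaging argument extends minimality to all admissible Lipschitz radius functions that are uniformly close to the given one. The Dido problem serves as an example.

**Keywords:** optimal shape design, sufficient optimality conditions, two-norm discrepancy, strong local minimum.

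## 1. Introduction

The second derivative of a shape functional is usually coercive only in a norm weaker than the one in which the functional is differentiable. The abstract Taylor formula therefore does not prove that a stable stationary domain is optimal, and the remainder has to be examined separately.

For starshaped plane domains this was done by Eppler (2000). His Theorems 2 and 3 treat domain and boundary integrals, and his Corollary 4 adds equality constraints. In the boundary case he integrates the second derivative by parts and then compares its coefficients on neighbouring domains. This requires a density of class $C^3$ and a $C^2$-neighbourhood. For the constraints he assumes independent gradients and corrects each admissible perturbation to an element of the tangent cone. Dambrine and Lamboley (2019) give a general framework based on an improved Taylor expansion, in which volume and barycentre constraints are handled by penalty terms.

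We prove all three of Eppler's results, under weaker assumptions, from two short lemmas. Lemma 1 integrates the Taylor formula of the integrand, and no coefficient of the second derivative has to be computed or estimated. Lemma 2 is a statement about a fixed quadratic form. It replaces the tangent cone, the constraint qualification and the penalty terms.

For free minima (Theorem 1) the resulting proof is simpler than Eppler's, but it is in substance the classical argument for weak minima in the calculus of variations. See Gelfand and Fomin (1963), Hager (2024, Corollary 3.1) and, for periodic problems, Fenucci (2026, Theorem 4.1). We have not found a shorter argument than that one and do not claim it as new. The constrained case (Theorem 2) then costs only a few more lines.

We also go beyond Eppler's conclusion. If the reference domain is of class $C^2$ and coercivity holds in $H^1$, a Lipschitz competitor need not have a slope close to that of the reference domain at all (Theorem 3). Results of this kind are known as sufficient conditions for a strong minimum. Their usual proofs rely on one of the following:

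- families of extremals (Hestenes, 1938; Fenucci, 2026, Theorem 5.1);
- indirect arguments with normalized sequences (Hestenes, 1946; Grabovsky and Mengesha, 2009; Campos Cordero, 2017);
- a decomposition of the perturbation into small and large parts (Bonnans, Dupuis and Pfeiffer, 2014).

Our proof applies Lemma 2 to a moving average of the perturbation and uses Jensen's inequality. We have not seen this argument elsewhere.

Section 2 fixes the setting and Section 3 contains the Taylor estimate. The optimality conditions are proved in Section 4 and applied to the Dido problem in Section 5.

## 2. Starshaped domains and shape functionals

Let $C_p^k$ and $H_p^1$ denote the usual spaces of $2\pi$-periodic functions. Integrals without limits are taken over one period. Put $e(\phi)=(\cos\phi,\sin\phi)$. A positive periodic Lipschitz function $r$ describes the domain
$$\Omega_r=\{\rho\, e(\phi)\mid 0\le\rho<r(\phi)\},\qquad \Gamma_r=\partial\Omega_r .$$
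We fix a positive $r_0\in C_p^1$ and an open set $D\supset\overline{\Omega}_{r_0}$. We also fix $\eta_0\in(0,1]$ with $\eta_0<\min r_0$ and $\overline{\Omega}_{r_0+\eta_0}\subset D$. All functionals have the form
$$J(r)=\int_{\Omega_r}h\,dx+\int_{\Gamma_r}g\,dS,\qquad h\in C^1(D),\ g\in C^2(D). \tag{1}$$
In polar coordinates $J(r)=\int F(\phi,r,r')\,d\phi$, where
$$F(\phi,\rho,p)=\int_0^\rho h(te(\phi))\,t\,dt+g(\rho e(\phi))\sqrt{\rho^2+p^2}. \tag{2}$$
On the strip $|\rho-r_0(\phi)|\le\eta_0$, $p\in\mathbb R$, the function $F$ and its derivatives up to order two in $(\rho,p)$ are continuous.

We treat two cases together.

- **(V)** Only domain integrals occur. Then $F$ does not depend on $p$, and we put $z=\rho$ and $\hat u=u$.
- **(B)** Boundary integrals are allowed. We put $z=(\rho,p)$ and $\hat u=(u,u')$.

In both cases let
$$\|u\|^2=\int|\hat u|^2\,d\phi,\qquad \|u\|_*=\max|\hat u| .$$
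These are the norms of $L_2$ and $C$ in case (V), and of $H^1$ and $C^1$ in case (B). The scalar product of $\|\cdot\|$ is written $\langle\cdot,\cdot\rangle$. A superscript $0$ on $F$ or its derivatives means evaluation at $(\phi,\hat r_0(\phi))$. The letter $C$ stands for constants that depend only on the fixed data.

## 3. Second derivatives

**LEMMA 1** *The functional (1) is twice Fréchet-differentiable at $r_0$ with respect to $C_p^1$, with*
$$\nabla J(r_0)[u]=\int F_z^0\cdot\hat u\,d\phi,\qquad \nabla^2J(r_0)[u,v]=\int F_{zz}^0\hat u\cdot\hat v\,d\phi. \tag{3}$$
*Moreover, as $\|u\|_*\to0$,*
$$J(r_0+u)-J(r_0)=\nabla J(r_0)[u]+\tfrac12\nabla^2J(r_0)[u,u]+o(\|u\|^2). \tag{4}$$

*Proof.* Let $\omega(t)$ be the maximum of $|F_{zz}(\phi,\hat r_0+w)-F^0_{zz}|$ over all $\phi$ and $|w|\le t$. By uniform continuity, $\omega(t)\to0$ as $t\to0$. Taylor's formula in finite dimensions gives
$$\big|F(\phi,\hat r_0+w)-F^0-F_z^0\cdot w-\tfrac12F^0_{zz}w\cdot w\big|\le\omega(|w|)\,|w|^2 .$$
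Put $w=\hat u(\phi)$ and integrate. The remainder is at most $\omega(\|u\|_*)\|u\|^2$. This proves (4) and the first formula in (3), and the same argument applies at every $r$ near $r_0$. The second formula follows by multiplying
$$|F_z(\phi,\hat r_0+\hat u)-F_z^0-F_{zz}^0\hat u|\le\omega(|\hat u|)\,|\hat u|$$
by $|\hat v|$ and integrating. ■

The forms in (3) are bounded with respect to $\|\cdot\|$. We use the same formulas for all $u,v\in H_p^1$.

**REMARK 1** Let $\ell=(r_0^2+r_0'^2)^{1/2}$, and let the subscript $\rho$ denote radial differentiation. With the data evaluated on $\Gamma_{r_0}$, (3) reads
$$\nabla^2J(r_0)[u,u]=\int (h+r_0h_\rho+\ell g_{\rho\rho})u^2+\frac{2g_\rho}{\ell}\,u\,(r_0u+r_0'u')+\frac{g}{\ell^3}(r_0u'-r_0'u)^2\,d\phi .$$
This is the form used by Eppler (2000, Theorem 1).

Now let $r_0\in C_p^2$, and let $n$ and $\kappa$ be the outer normal and the curvature of $\Gamma_{r_0}$. Then
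$$\ell g_\rho-\frac{r_0'}{\ell}\,\frac{d}{d\phi}g(r_0e)=r_0\frac{\partial g}{\partial n},\qquad \frac{r_0}{\ell}-\Big(\frac{r_0'}{\ell}\Big)'=r_0\kappa ,$$
so an integration by parts yields
$$\nabla J(r_0)[u]=\int r_0\Big(h+\frac{\partial g}{\partial n}+\kappa g\Big)u\,d\phi. \tag{5}$$

## 4. Optimality conditions

### 4.1. Free minima

**THEOREM 1** *Let $J$ be of the form (1). Suppose that $\nabla J(r_0)=0$ and that $\nabla^2J(r_0)[u,u]\ge c_0\|u\|^2$ for some $c_0>0$ and all $u\in C_p^2$. Then for every $c<c_0/2$ there is $\eta>0$ such that*
$$J(r_0+u)-J(r_0)\ge c\|u\|^2\qquad\text{for all }u\in C_p^1\text{ with }\|u\|_*\le\eta .$$

*Proof.* By density, the coercivity estimate holds on $C_p^1$. Hence the right-hand side of (4) is at least $\frac{c_0}2\|u\|^2+o(\|u\|^2)$. ■

**REMARK 2** In case (V), suppose that $h=0$ and $h_\rho>0$ on $\Gamma_{r_0}$. Then $\nabla J(r_0)=0$, and coercivity holds with $c_0=\min r_0h_\rho$. This gives Theorem 2 of Eppler (2000).

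In case (B), suppose that $h\equiv0$ and $r_0\in C_p^2$. By (5), the condition $\partial g/\partial n+\kappa g=0$ on $\Gamma_{r_0}$ says that $\nabla J(r_0)=0$. This gives his Theorem 3, with $g\in C^2$ in place of $C^3$ and a $C^1$-neighbourhood in place of a $C^2$-neighbourhood.

**REMARK 3** The value $c=c_0/2$, which appears in the last line of Eppler's two proofs, cannot be reached in general. This does not affect his statements. Take $r_0\equiv1$, $h\equiv0$ and, near the unit circle,
$$g(x)=G(|x|)/|x|,\qquad G(1+t)=1+\tfrac12t^2-t^3 .$$
Then $\nabla J(r_0)=0$ and $\nabla^2J(r_0)[u,u]=\|u\|^2$. But a small constant $u\equiv t>0$ gives $J(r_0+u)-J(r_0)=\frac12\|u\|^2-2\pi t^3$.

### 4.2. Equality constraints

Let $J_0,\dots,J_k$ be of the form (1). We minimize $J_0$ over the *admissible* functions $r$, that is, those with $J_i(r)=J_i(r_0)$ for $i=1,\dots,k$. The case $k=0$ is included. Put
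$$Au=\big(\nabla J_i(r_0)[u]\big)_{i=1}^k,\qquad L=J_0-\sum_{i=1}^k\lambda_iJ_i .$$
The Lagrangian $L$ is again of the form (1). We assume that, for some $\lambda\in\mathbb R^k$ and $c_0>0$,
$$\nabla L(r_0)=0,\qquad \nabla^2L(r_0)[u,u]\ge c_0\|u\|^2\quad\text{for all }u\in C_p^2\text{ with }Au=0. \tag{S}$$
Define the bounded symmetric form $q(u,v)=\nabla^2L(r_0)[u,v]-c_0\langle u,v\rangle$.

**LEMMA 2** *Under (S) we have $q(u,u)\ge-C\,|Au|\,\|u\|$ for all $u\in H_p^1$.*

*Proof.* By density we may take $u\in C_p^2$. Choose a linear right inverse $R$ of $A:C_p^2\to A(C_p^2)\subset\mathbb R^k$, and put $w=RAu$. Since $R$ is defined on a finite-dimensional space, $\|w\|\le C|Au|\le C\|u\|$. Since $A(u-w)=0$, condition (S) gives
$$q(u,u)=q(u-w,u-w)+q(w,2u-w)\ge q(w,2u-w)\ge-C\,|Au|\,\|u\| .\qquad■$$

**THEOREM 2** *Assume (S). For every $c<c_0/2$ there is $\eta>0$ such that*
$$J_0(r_0+u)-J_0(r_0)\ge c\|u\|^2$$
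*whenever $u\in C_p^1$, $\|u\|_*\le\eta$ and $r_0+u$ is admissible.*

*Proof.* Applied to the constraints, (4) gives $|Au|\le C\|u\|^2$. Hence $q(u,u)\ge-C\|u\|^3$ by Lemma 2. Applied to $L$, (4) gives
$$J_0(r_0+u)-J_0(r_0)=L(r_0+u)-L(r_0)=\tfrac{c_0}2\|u\|^2+\tfrac12q(u,u)+o(\|u\|^2).$$
Since $\|u\|\le\sqrt{2\pi}\,\|u\|_*$, the assertion follows. ■

**REMARK 4** Theorem 2 contains both cases of Corollary 4 of Eppler (2000), and it needs no independence of the constraint gradients. Splitting off a component in the kernel of $A$ is a standard idea, used in Eppler's proof as well. Lemma 2 is an elementary relative of Finsler's lemma and of the perturbation argument of Maurer and Zowe (1979). The saving comes from performing the splitting once, on the quadratic form alone.

### 4.3. Uniform neighbourhoods

This subsection is not needed for Eppler's results. We are in case (B). Boundary integrals grow only linearly in the slope, so quadratic growth in $H^1$ cannot be expected in a uniform neighbourhood. We use instead the convex function of Huber (1964),
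$$\psi_\delta(p)=\begin{cases}p^2,&|p|\le\delta,\\ 2\delta|p|-\delta^2,&|p|>\delta.\end{cases}$$
Functions of such quadratic-linear growth are customary in the work on strong minima cited in the introduction.

**THEOREM 3** *Assume (S) in case (B), and let $r_0\in C_p^2$. For every $c<c_0/2$ there are $\delta,\eta>0$ such that*
$$J_0(r_0+u)-J_0(r_0)\ge c\int u^2+\psi_\delta(u')\,d\phi$$
*whenever $u$ is periodic and Lipschitz, $\max|u|\le\eta$ and $r_0+u$ is admissible.*

*Proof.* Let $F$ and $g$ be the integrand and the boundary density of $L$. Since $r_0\in C_p^2$, the function $F^0_{\rho p}$ belongs to $C_p^1$. Integrating the mixed term by parts, we obtain
$$q(v,v)=\int a\,v'^2+b\,v^2\,d\phi,\qquad a=F^0_{pp}-c_0,\quad b=F^0_{\rho\rho}-(F^0_{\rho p})'-c_0 ,$$
with continuous $a$ and $b$.

We have $a\ge0$, which is Legendre's condition. To see this, apply Lemma 2 to $v_j=j^{-1}\chi\sin j\phi$ with $\chi\in C_p^1$. As $j\to\infty$, the norms $\|v_j\|$ stay bounded, $Av_j\to0$, and $q(v_j,v_j)\to\frac12\int a\chi^2d\phi$. Hence $\int a\chi^2d\phi\ge0$ for every $\chi$.

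Fix $0<\varepsilon<\min(1,c_0)$ and choose three numbers as follows.

- Take $\delta\in(0,\eta_0]$ such that each second derivative of $F$ with respect to $(\rho,p)$, evaluated at $(\phi,r_0+t,r_0'+p)$, is within $\varepsilon$ of its value at $(\phi,r_0,r_0')$ whenever $|t|,|p|\le\delta$.
- Take $\tau\in(0,\varepsilon]$ such that $a$ oscillates by at most $\varepsilon$ on intervals of length $\tau$.
- Put $\eta=\varepsilon\delta\tau/2$.

Write $\psi=\psi_\delta$ and $N=\int u^2+\psi(u')\,d\phi$. The constants $C$ below do not depend on $\varepsilon,\delta,\tau$ or $u$.

*Step 1: expansion.* Let $|t|\le\delta$. For $|p|\le\delta$ we have $F_{pp}(\phi,r_0+t,r_0'+p)\ge F_{pp}^0-\varepsilon>0$. The sign of $F_{pp}=g\rho^2(\rho^2+p^2)^{-3/2}$ does not depend on $p$, so $F_{pp}(\phi,r_0+t,\cdot)$ is positive everywhere. Thus
$$F_{pp}(\phi,r_0+t,r_0'+p)\ge\tfrac12(F^0_{pp}-\varepsilon)\,\psi''(p)\qquad\text{for }|p|\ne\delta .$$
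Integrating twice gives, for all $p$,
$$F(\phi,r_0+t,r_0'+p)\ge F(\phi,r_0+t,r_0')+F_p(\phi,r_0+t,r_0')\,p+\tfrac12(F^0_{pp}-\varepsilon)\psi(p).$$
Expand the first two terms on the right in $t$. The errors are at most $\frac12\varepsilon t^2$ and $\varepsilon|tp|$, and
$$|tp|\le t^2+\psi(p)\qquad\text{for }|t|\le\delta. \tag{6}$$
Now put $(t,p)=(u,u')$ and integrate over $\phi$. The linear terms vanish by (S), and the mixed term is integrated by parts as above. We get
$$L(r_0+u)-L(r_0)\ge\Big(\frac{c_0}2-2\varepsilon\Big)N+\frac12\int a\,\psi(u')+b\,u^2\,d\phi. \tag{7}$$

Let $G$ be the integrand of a constraint. Both $G_p$ and $G_{pp}$ are bounded on the strip, so
$$|G(\phi,r_0+t,r_0'+p)-G(\phi,r_0+t,r_0')-G_p(\phi,r_0+t,r_0')\,p|\le C\min(p^2,|p|)\le C\delta^{-1}\psi(p).$$
Expanding the last two terms on the left to first order in $(t,p)$ adds an error of at most $C(t^2+|tp|)$. By (6) and admissibility,
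$$|Au|\le C\delta^{-1}N. \tag{8}$$

*Step 2: averaging.* Put
$$v(\phi)=\frac1\tau\int_0^\tau u(\phi+t)\,dt,\qquad m(\phi)=\frac1\tau\max_{0\le t\le\tau}|u(\phi+t)-u(\phi)| .$$
Then $v\in C_p^1$, and
$$|v'|\le m,\qquad |u-v|\le\tau m,\qquad m\le2\eta/\tau=\varepsilon\delta .$$
Moreover, $m(\phi)$ is at most the mean of $|u'|$ over $[\phi,\phi+\tau]$. Since $m\le\delta$, Jensen's inequality gives
$$m(\phi)^2=\psi(m(\phi))\le\frac1\tau\int_0^\tau\psi(u'(\phi+t))\,dt .$$
Integrating this with the weights $1$ and $a\ge0$, we find
$$\int m^2\,d\phi\le\int\psi(u')\,d\phi,\qquad \int a\,m^2\,d\phi\le\int(a+\varepsilon)\,\psi(u')\,d\phi .$$
Also $\|v\|_{L_2}\le\|u\|_{L_2}$. Consequently
$$\|v\|\le\sqrt N,\qquad \|v\|\le C\varepsilon\delta,\qquad \|u-v\|_{L_2}\le\varepsilon\sqrt N. \tag{9}$$
In particular $\big|\int b\,(u^2-v^2)\,d\phi\big|\le C\varepsilon N$, and therefore
$$\int a\,\psi(u')+b\,u^2\,d\phi\ge q(v,v)-C\varepsilon N. \tag{10}$$

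*Step 3: conclusion.* By (5), $A$ is bounded on $L_2$. Hence (8) and (9) give $|Av|\le C\delta^{-1}N+C\varepsilon\sqrt N$. We multiply by $\|v\|$, using $\|v\|\le C\varepsilon\delta$ in the first term and $\|v\|\le\sqrt N$ in the second. This yields $|Av|\,\|v\|\le C\varepsilon N$, so $q(v,v)\ge-C\varepsilon N$ by Lemma 2. Together with (7) and (10),
$$J_0(r_0+u)-J_0(r_0)=L(r_0+u)-L(r_0)\ge\Big(\frac{c_0}2-C\varepsilon\Big)N .$$
It remains to take $\varepsilon$ small enough. ■

## 5. The Dido problem

As in Eppler (2000, Section 5), let $J_0$ be minus the area, $J_1$ the perimeter, and $J_2,J_3$ the integrals of $x_1,x_2$ over the domain. Take a constant $r_0>0$ and $\lambda=(-r_0,0,0)$.

**COROLLARY 1** *For every $c<3/10$ there are $\delta,\eta>0$ with the following property. If $u$ is periodic and Lipschitz, $\max|u|\le\eta$, and $\Omega_{r_0+u}$ has perimeter $2\pi r_0$ and barycentre $0$, then*
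$$\pi r_0^2-|\Omega_{r_0+u}|\ge c\int u^2+\psi_\delta(u')\,d\phi .$$

*Proof.* The integrand of $L$ is $-\frac12\rho^2+r_0\sqrt{\rho^2+p^2}$. By (3),
$$\nabla L(r_0)=0,\qquad \nabla^2L(r_0)[u,u]=\int u'^2-u^2\,d\phi .$$
By (5), $Au=0$ means that the Fourier coefficients of $u$ of orders $0$ and $1$ vanish. Since $j^2-1\ge\frac35(j^2+1)$ for $j\ge2$, Parseval's identity gives (S) with $c_0=3/5$. Now apply Theorem 3. ■

**REMARK 5** The Fourier computation is the one in Eppler (2000, Lemma 6). For perturbations with small slope, estimates of this type go back to Fuglede (1989).
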